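# The Price of Selecting Among Heuristics in Submodular k-Armed Bandit Problems with a Large Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $k$ randomized heuristics with unknown output distributions, and an objective that scores the whole collection of solutions they produce. Assume that the objective is monotone and submodular, and that one solution adds at most 1 to it. Let OPT be the value attainable in $n$ runs by a strategy that knows the distributions. We ask how many runs are needed without this knowledge, in the limit of large OPT.

For objectives of *negative type*, which include threshold counts, weighted matroid ranks and log-determinants, collecting $(1-\varepsilon)\mathrm{OPT}$ with probability tending to 1 takes

$$(1+o(1))\;\frac{n}{1/\ln(1/\varepsilon)+1/\ln k}$$

runs in the worst case, as $k\to\infty$. The algorithm that attains this bound does not need to know $n$. Matching the best single heuristic up to a vanishing fraction multiplies the budget by exactly $1+\frac12+\dots+\frac1k$. For arbitrary submodular objectives that factor is exactly $k$. With no extra runs, the best expected fraction of OPT is $1-1/e+\Theta(1/\ln k)$ for negative type and $1-1/e+\Theta(1/\sqrt k)$ in general.

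## 1. Introduction

We have $k\ge2$ randomized heuristics for a combinatorial problem. A run of heuristic $i$ returns a solution drawn from an unknown distribution $P_i$ on a countable set, independently of all other runs.

Streeter and Smith (2006) contrasted two goals in this setting. If we want one solution above a very high threshold, nothing can be learned in time, and choosing at random may waste a factor $k$. If we want many solutions above a lower threshold, their interval estimation algorithm nearly matches the best heuristic with no extra runs.

The second goal is additive, so the thousandth copy of a schedule earns as much as the first. Often one wants a pool of good solutions that complement each other. The worth of a heuristic then depends on what has already been found, and its early runs may say nothing about its later ones. We determine what selection costs in that case.

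An *objective* is a function $f$ on finite multisets of solutions, with $f(\emptyset)=0$. Throughout, $f(S+a)-f(S)$ lies in $[0,1]$ and is nonincreasing in $S$; we call such an $f$ *submodular*. Let OPT be the largest expected value of an adaptive strategy that knows the $P_i$ and makes $n$ runs. Let $\mathrm{OPT}_1$ be the expected value of $n$ runs of the best single heuristic. Then $\mathrm{OPT}_1\le\mathrm{OPT}\le\min\{n,\,k\,\mathrm{OPT}_1\}$. We study two questions about strategies that do not know the $P_i$.

**Problem 1:** What fraction of OPT can be guaranteed with $n$ runs?

**Problem 2:** How large must $\tau$ be for $\tau n$ runs to guarantee $(1-\varepsilon)\mathrm{OPT}$?

Fix $k$, $\tau$ and a class of objectives. A ratio $\rho$ is *achievable with high probability* if for every $\eta>0$ there are a strategy making at most $\tau n$ runs and a constant $C$ such that

$$\mathbb P[\text{value}\ge(\rho-\eta)\mathrm{OPT}]\ge1-\eta$$

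for all $n$ and all instances in the class with $\mathrm{OPT}\ge C$. It is *achievable in expectation* if the same holds with $\mathbb E[\text{value}]\ge(\rho-\eta)\mathrm{OPT}$. The first property implies the second.

Our algorithms evaluate $f$ only on solutions they have drawn. Our lower bounds allow the strategy to know $f$ completely, and they also hold with $\mathrm{OPT}_1$ in place of OPT.

### 1.1. A Taxonomy of Objectives

Each heuristic is an arm of a bandit, and different objectives give different bandit problems. Payoffs and weights below lie in $[0,1]$.

| Problem | Objective |
|---|---|
| Classical | Sum of the payoffs |
| Thresholded | Count of the payoffs above a threshold |
| Max | Largest payoff |
| Matroid | Largest weight of an independent set of drawn solutions |
| Determinantal | $\ln\det(I+\sum_{a\in S}aa^\top)$, for vectors of norm at most 1 |

The matroid problem covers the number of distinct above-threshold solutions, the sum over niches of the best payoff in each niche, and the dimension of the span of the solutions.

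Define the *redundancy* of solutions $a$ and $b$ given $S$ by

$$K_S(a,b)=f(S+a)+f(S+b)-f(S+a+b)-f(S).$$

Submodularity says that $K_S\ge0$ entrywise. We say that $f$ has *negative type* if, in addition, every $K_S$ is a positive semidefinite kernel. Every objective in the table has negative type:

- For the two additive objectives, $K_S=0$.
- For a matroid rank, $K_S(a,b)$ is 1 if $a,b\notin\mathrm{span}(S)$ and $\mathrm{span}(S+a)=\mathrm{span}(S+b)$, and is 0 otherwise. This matrix consists of all-ones blocks. A weighted rank is the integral over $t$ of the rank of the elements of weight above $t$. Max is the weighted rank of a matroid of rank one.
- For the determinant, put $\langle a,b\rangle_S=a^\top(I+\sum_{s\in S}ss^\top)^{-1}b$ and $c=\langle a,b\rangle_S/\sqrt{(1+\langle a,a\rangle_S)(1+\langle b,b\rangle_S)}$. Then $K_S=\sum_{r\ge1}c^{2r}/r$, and the Schur product theorem applies.

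Our results concern the worst case over a class. A particular objective can be easier, as the thresholded one is. They say nothing about the max problem, where $\mathrm{OPT}\le1$.

### 1.2. Contributions

Our main result answers Problem 2 for negative type. Let $\tau_k(\varepsilon)$ be the infimum of the $\tau$ for which $1-\varepsilon$ is achievable with high probability. We prove that, as $k\to\infty$ and uniformly in $\varepsilon\in[0,1)$,

$$\frac1{\tau_k(\varepsilon)}=\Big(1+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\Big(\frac1{\ln(1/\varepsilon)}+\frac1{\ln k}\Big).\tag{1}$$

The greedy analysis requires $\tau=\ln(1/\varepsilon)$, which is unbounded as $\varepsilon\to0$, and round-robin requires $\tau$ close to $k$. By (1), about $\ln k$ is enough for every $\varepsilon$. The algorithm gives each heuristic a share proportional to its number of past runs times a power of its current marginal value.

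Second, we answer Problem 1 for both classes and find the exact budget needed to match the best heuristic.

| | Negative type | All submodular |
|---|---|---|
| Best ratio at $\tau=1$, with high probability | $1-\frac1e+\frac{1+o(1)}{e\ln k}$ | $1-(1-\frac1k)^k$ |
| Best ratio at $\tau=1$, in expectation | $1-\frac1e+\Theta(\frac1{\ln k})$ | $1-\frac1e+\Theta(\frac1{\sqrt k})$ |
| Least $\tau$ giving ratio 1 against $\mathrm{OPT}_1$ | $H_k=\sum_{j\le k}\frac1j$ | $k$ |

For all submodular objectives and every $\tau\le k$, the best high-probability ratio is exactly $1-(1-\tau/k)^k$. In each statement the limit $\mathrm{OPT}\to\infty$ is taken first.

### 1.3. Related Work

The max problem is due to Cicirello and Smith (2005). Nishihara, Lopez-Paz, and Bottou (2016) showed that it forces a factor $k$ when nothing is assumed about the distributions. Bubeck, Ernst, and Garivier (2013) obtained square-root regret for counting distinct solutions when the arms have disjoint supports. They also observed that greedy choice is not optimal when the supports overlap.

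The guarantee $1-1/e$ goes back to Nemhauser, Wolsey, and Fisher (1978). Golovin and Krause (2011) and Asadpour and Nazerzadeh (2016) extended it to random outcomes with known distributions. Learning algorithms have taken greedy guarantees as their target, both over repeated episodes (Streeter & Golovin 2008; Gabillon et al. 2013) and while building a collection irrevocably (Chen, Krause, & Karbasi 2017; Chang & Nargesian 2025). The last of these is closest to our model and treats the sum of the largest payoffs. We know of no earlier work that improves on $1-1/e$ for either of our classes with unknown distributions.

Several of our ingredients are borrowed.

- Dughmi, Roughgarden, and Yan (2011) proved that Poisson sampling makes matroid ranks concave. Lemma 1 is their argument.
- Multiplicative updates give logarithmic ratios in online covering (Alon et al. 2009; Buchbinder & Naor 2009). Our rule with exponent 1 is an update of that kind.
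- Multiplying weights by a power of the gradient is a known offline method in optimal design (Silvey, Titterington, & Torsney 1978).
- Theorem 2 uses the sampling schedule of Successive Rejects (Audibert, Bubeck, & Munos 2010). Theorem 6 follows the pattern of harmonic lower bounds for online problems such as paging (Fiat et al. 1991).
- The constant $1-(1-1/k)^k$ and the product function in Theorem 5 appear in welfare maximization with $k$ bidders (Mirrokni, Schapira, & Vondrák 2008). The discount in Theorem 3 appears in the measured continuous greedy algorithm (Feldman, Naor, & Schwartz 2011).

## 2. Estimating the Value of an Allocation

We measure allocations $x\in\mathbb R_+^k$ in units of $n$ runs and write $|x|=\sum_ix_i$. Imagine that the outputs of each heuristic are drawn in advance. Let $\hat f(x)$ be the value of the multiset containing the first $\lfloor nx_i\rfloor$ outputs of each heuristic $i$. Let $F(x)$ be the expected value when these counts are replaced by independent Poisson variables with means $nx_i$. Put $F^*=\max_{|y|=1}F(y)$.

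In §§2–4, $o(\cdot)$ refers to $\mathrm{OPT}\to\infty$, uniformly over $n$ and the instance, with all other parameters fixed.

**Lemma 1.** *$F$ is smooth and nondecreasing, and each $\partial_iF$ is nonincreasing in every coordinate. Hence $\langle\nabla F(x),x\rangle\le F(x)$, and $F(cx)\le cF(x)$ for $c\ge1$. If $f$ has negative type, then $F$ is concave.*

*Proof.* Let $S$ be the Poisson sample, and draw $a\sim P_i$ and $b\sim P_j$ independently. Differentiating the Poisson series gives

$$\partial_iF=n\,\mathbb E[f(S+a)-f(S)],\qquad\partial_i\partial_jF=-n^2\,\mathbb E K_S(a,b).$$

The signs follow. So $F$ is concave along rays from $F(0)=0$, which gives the two inequalities. If $K_S$ is positive semidefinite, integrating it against the signed measure $\sum_ic_iP_i$ in both arguments shows that the Hessian is negative semidefinite. □

We use the following bound (Boucheron, Lugosi, & Massart 2013, Theorem 6.12).

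**Self-bounding inequality.** *Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be a function of all of them but the $j$th. If $0\le Z-Z_j\le1$ for all $j$ and $\sum_j(Z-Z_j)\le Z$, then for all real $\lambda$,*

$$\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le(e^\lambda-\lambda-1)\,\mathbb EZ.$$

**Lemma 2.** *Fix $0<h\le1$ and $R\ge2$. Let $D$ be the supremum of $|\hat f(x)-F(x)|$ over $x\in(\{0\}\cup[h,R])^k$. Then $\mathbb ED=o(\mathrm{OPT})$. Moreover $F^*\ge(1-o(1))\mathrm{OPT}$.*

*Proof.* Fix $\sigma\in(0,1)$. Let $G$ be the grid whose coordinates are 0 or of the form $h(1+\sigma)^j\le2R$ with $j\ge0$. For $x\in G$, subadditivity gives $\mathbb E\hat f(x)\le B:=3kR\cdot\mathrm{OPT}$. By submodularity, $Z=\hat f(x)$ is self-bounding, where $Z_j$ is the value without the $j$th draw. Taking $\lambda=\pm\sigma$ gives

$$\mathbb E\max_{x\in G}|\hat f(x)-\mathbb E\hat f(x)|\le\sigma B+\ln(2|G|)/\sigma.$$

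As a function $\phi$ of the number of draws from one heuristic, the expected value is nonnegative, nondecreasing and concave. Therefore $|\phi(m')-\phi(m)|\le\phi(m)|m'-m|/m$. Once $nh\ge k^2$, replacing one count by its Poisson version changes the mean by a factor within $1\pm2/\sqrt{nh}$. Thus $|F(x)-\mathbb E\hat f(x)|=O(kB/\sqrt{nh})$ on $G$.

Every $x$ in the definition of $D$ lies between grid points $x^-$ and $(1+\sigma)x^-$. Monotonicity and Lemma 1 now give

$$\mathbb ED\le O(\sigma B+kB/\sqrt{nh})+\ln(2|G|)/\sigma.$$

Since $n\ge\mathrm{OPT}$ and $\sigma$ is arbitrary, the first claim follows.

A strategy making $n$ runs ends at an allocation $x$ with $|x|\le1$. Its value is at most $\hat f(x+h\mathbf1)\le(1+kh)F^*+D$. Since $h$ is arbitrary, the second claim follows. □

By Markov's inequality, $D/\mathrm{OPT}\to0$ in probability.

## 3. A Power Rule Algorithm

Throughout this section $f$ has negative type. Our main procedure takes an exponent $\beta>1$, an exploration rate $\alpha\in(0,1)$ and a step size $s\in(0,1)$.

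Procedure **PowerRule**$(\beta,\alpha,s)$:

1. Run each heuristic once, and set $x_i\leftarrow1/n$ for all $i$.
2. Repeat:
   - (a) Set $h\leftarrow s\alpha|x|/k$. Run each heuristic $i$ until it has $\lfloor n(x_i+h)\rfloor$ runs.
   - (b) Set $g_i\leftarrow(\hat f(x+he_i)-\hat f(x))/h$ for all $i$.
   - (c) Set $v_i\leftarrow x_ig_i^\beta/\sum_jx_jg_j^\beta$. If $g=0$, set $v\leftarrow x/|x|$.
   - (d) Set $x\leftarrow x+h\mathbf1+s(1-\alpha)|x|\,v$. Run each heuristic $i$ until it has $\lfloor nx_i\rfloor$ runs.

Here $n$ is only a unit of measurement, and the sequence of runs does not depend on it. Exponent 0 would give round-robin, and an infinite exponent would give greedy choice.

A finite exponent helps for the following reason. Concavity bounds the remaining gap by $\langle\nabla F(x),y-x\rangle$, where $y$ is optimal. The greedy analysis discards the term $-\langle\nabla F(x),x\rangle$. The power rule keeps this term large, except in rounds in which the heuristics used by $y$ grow quickly. There cannot be many such rounds. The next lemma makes the exchange exact.

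**Lemma 3.** *Let $x>0$ and $g\ge0$, and let $v$ be as in step (c). Let $y$ be a probability vector, and put $q=\sum_iy_iv_i/x_i$. Then*

$$\langle g,v\rangle\ge m(q)\,\langle g,y-x\rangle,\qquad\text{where }m(q)=\frac{(\beta^2-q)_+}{(\beta-1)^2}.$$

*Proof.* We may assume $\langle g,y-x\rangle>0$, so that $g\ne0$ and $q>0$. Rescale $g$ so that $\langle g,v\rangle=1$. Then $\sum_ix_ig_i^{\beta+1}=\sum_ix_ig_i^\beta$; call this number $A$.

Hölder's inequality gives $A\le\langle g,x\rangle^{1/\beta}A^{1-1/\beta}$, so $\langle g,x\rangle\ge A$. Jensen's inequality gives $\langle g,y\rangle^\beta\le\sum_iy_ig_i^\beta=qA$. Hence

$$\langle g,y-x\rangle\le\max_{A>0}\big[(qA)^{1/\beta}-A\big]=\frac{\beta-1}\beta\Big(\frac q\beta\Big)^{1/(\beta-1)}.$$

The reciprocal of the right side is positive and convex in $q$. Its tangent at $q=\beta$ is $(\beta^2-q)/(\beta-1)^2$, so it is at least $m(q)$. □

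**Theorem 1.** *Let $\alpha\in(0,1)$, $L=\ln(k/\alpha^2)$ and $T=(1-\alpha)^2\tau$, and suppose $T<L$. For objectives of negative type, the ratio*

$$1-\exp\Big(-\frac{TL}{L-T}\Big)$$

*is achievable with high probability. It is achieved by the first $\tau n$ runs of PowerRule, with $\beta=L/T$ and $s$ sufficiently small.*

*Proof.* Each round multiplies $|x|$ by $1+s$ and preserves $x_i\ge\alpha|x|/k$. Let $x^0$ be the first iterate with $|x|\ge\alpha\tau$, and let $x^N$ be the last with $|x|\le\tau$. Put $t_r=s(1-\alpha)|x^r|$ for $0\le r<N$. For small $s$ and large $n$,

$$x^0_i\ge\alpha^2\tau/k,\qquad t_r\le s\tau,\qquad T-2s\tau\le\sum_rt_r\le\tau.$$

Let $y$ attain $F^*$. Write $g^r,v^r,q_r$ for the quantities of Lemma 3 in round $r$.

*Growth.* We have $x_i^{r+1}\ge x_i^r(1+t_rv_i^r/x_i^r)$ and $t_rv_i^r/x_i^r\le\kappa:=sk/\alpha$. Since $u\le(1+\kappa)\ln(1+u)$ on $[0,\kappa]$,

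$$\sum_rt_rq_r\le(1+\kappa)\sum_iy_i\ln\frac{x_i^N}{x_i^0}\le(1+\kappa)L.$$

Consequently

$$\sum_rt_r\,m(q_r)\ge\frac{\beta^2(T-2s\tau)-(1+\kappa)L}{(\beta-1)^2}.\tag{2}$$

As $s\to0$, the right side tends to $\beta T/(\beta-1)=TL/(L-T)$.

*Estimation error.* In these rounds $h\ge h_0:=s\alpha^2\tau/k$. Take $D$ from Lemma 2 with $h_0$ and $R=\tau+2$. By Lemma 1, the difference quotient $(F(x^r+he_i)-F(x^r))/h$ lies between $\partial_iF(x^{r+1})$ and $\partial_iF(x^r)$. So $g_i^r$ is within

$$\Delta_r:=\|\nabla F(x^r)-\nabla F(x^{r+1})\|_1+2D/h_0$$

of both derivatives. The gradients are nonnegative and decreasing, so their differences telescope. Lemma 1 also gives $\|\nabla F(x^0)\|_1\le F(x^0)/\min_ix_i^0$ and $F(x^0)\le(1+\tau)F^*$. Therefore

$$\sum_rt_r\Delta_r\le sk(1+\tau)F^*/\alpha^2+2\tau D/h_0.\tag{3}$$

*Progress.* Let $W_r=F^*-F(x^r)$. Concavity and monotonicity give

$$W_r\le\langle g^r,y-x^r\rangle+(1+\tau)\Delta_r,\qquad W_r-W_{r+1}\ge t_r\big(\langle g^r,v^r\rangle-\Delta_r\big).$$

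Put $c=1+(1+\tau)m(0)$. By Lemma 3,

$$W_{r+1}\le(1-t_rm(q_r))\,W_r+c\,t_r\Delta_r.$$

If $s\tau m(0)\le1$, the multipliers lie in $[0,1]$, and so

$$W_N\le F^*\exp\Big(-\sum_rt_rm(q_r)\Big)+c\sum_rt_r\Delta_r.$$

The value collected is at least $F^*-W_N-D$. Insert (2) and (3), choose $s$ small, and apply Lemma 2. □

Against the best single heuristic, a simpler procedure attains the exact constant for every $k$. It compares mixtures that are slightly tilted toward each heuristic.

Procedure **TiltedRejects**$(\theta)$:

1. Set $A\leftarrow\{1,\dots,k\}$ and $c\leftarrow H_k/(H_k+k\theta)$.
2. For $j=k,k-1,\dots,1$:
   - (a) Run each heuristic in $A$ until it has $\lfloor cn(1/j+\theta)\rfloor$ runs.
   - (b) Let $u$ be the uniform distribution on $A$, and let $y^i=(1-\theta)u+\theta e_i$.
   - (c) Remove from $A$ an index $i$ that minimizes $\hat f(cy^i)$.

**Theorem 2.** *For objectives of negative type and $\tau=H_k$, ratio 1 against $\mathrm{OPT}_1$ is achievable with high probability.*

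*Proof.* The procedure makes at most $cn(H_k+k\theta)=H_kn$ runs. Consider the stage in which the best heuristic $i$ is removed. The points $y^l$, $l\in A$, have average $u$. By concavity and the choice of $i$,

$$(1-\theta)F(cu)+\theta F(ce_i)\le F(cy^i)\le\frac1j\sum_{l\in A}F(cy^l)+2D\le F(cu)+2D,$$

where $D$ comes from Lemma 2 with $h=c(1-\theta)/k$. The value collected is therefore at least

$$\hat f(cu)\ge F(ce_i)-3D/\theta\ge cF(e_i)-3D/\theta.$$

Finally, $F(e_i)\ge\mathrm{OPT}_1-\mathbb ED$ and $\mathbb ED=o(\mathrm{OPT}_1)$. Take $\theta$ small. □

## 4. Algorithms for Arbitrary Submodular Objectives

Now $F$ need not be concave. Fix a small $h$ such that $1/(4h)$ is an integer. Both procedures in this section move a point $z$ from 0 through the lattice $h\mathbb Z_+^k$, in *blocks* of length $h$. They keep every heuristic one block ahead of $z$, at a cost of at most $khn$ runs. They therefore know the slopes

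$$g_i(z)=(\hat f(z+he_i)-\hat f(z))/h.$$

Scale a maximizer of $F$ by $1-kh$ and round it up to the lattice. This gives a lattice point $y$ with $|y|\le1$ and $F(y)\ge(1-kh)F^*$. Take $D$ from Lemma 2 with $R=\tau+2$, and put $M=\hat f(y)-4D/h$. With probability $1-o(1)$ we have $M\ge(1-kh-o(1))\mathrm{OPT}$. It suffices to compete with $M$, so we condition on all outputs of the heuristics and assume $M>0$.

**Lemma 4.** *Let $z$ be a lattice point with $|z|\le\tau$, and let $u=(y-z)_+$. Then*

$$M-\hat f(z)\le\sum_i\ \sum_{0\le m<u_i/h}h\min_{0\le m'\le m}g_i(z+m'he_i)\le\sum_iu_i\,g_i(z).$$

*Proof.* We have $\hat f(y)\le\hat f(z+u)$. Add the at most $1/h$ blocks of $u$ one at a time. Block $m$ of heuristic $i$ is added at a point that dominates $z+m'he_i$ for every $m'\le m$. By Lemma 1, its increment is at most $hg_i(z+m'he_i)+4D$. □

Procedure **DiscountedGreedy**$(h)$: while $|z|<\tau-(k+1)h$, add one block to a coordinate that maximizes $(1-z_i)g_i(z)$ among those with $z_i<1$.

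**Theorem 3.** *For submodular objectives and $\tau\le k$, the ratio $1-(1-\tau/k)^k$ is achievable with high probability.*

*Proof.* Let $W=M-\hat f(z)$. Since $(y_i-z_i)_+\le y_i(1-z_i)$, Lemma 4 shows that the chosen coordinate has $g_i(z)\ge W/(1-z_i)$. The new gap is thus at most $W(1-z_i-h)/(1-z_i)$. These factors telescope, so at the end

$$W\le M\prod_i(1-z_i)\le M(1-|z|/k)^k.$$

Let $h\to0$. □

In expectation it is better to choose a nearly best heuristic at random and stay with it.

Procedure **StickyGreedy**$(h)$:

1. Set $\delta\leftarrow1/(100\sqrt k)$ and draw $\omega$ uniformly from $[0,1]$. Call the numbers $e^{\delta(j+\omega)}$, $j\in\mathbb Z$, *targets*.
2. While $|z|<1/4$:
   - (a) Let $Q$ be the largest target not exceeding $\hat f(z)+\max_ig_i(z)$, or 0 if there is none. Set $\lambda\leftarrow Q-\hat f(z)$.
   - (b) Choose $i$ uniformly among the coordinates with $g_i(z)\ge\lambda$.
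   - (c) Add blocks to coordinate $i$ as long as the next block has slope at least $\lambda$, up to a total length of $1/4$.
3. While $|z|<1-kh$, add a block of largest slope.

**Theorem 4.** *For submodular objectives and $\tau=1$, the ratio $1-1/e+1/(3200e\sqrt k)$ is achievable in expectation.*

*Proof.* The law of the targets is invariant under scaling, so assume $M=1$. Assume also $kh\le1/10$. Let $1-b\le1<1+a$ be consecutive targets. Then $b\le\delta$ and $a+b\le2\delta$. Since $\ln(1-b)$ is uniform on $[-\delta,0]$, we have $\mathbb E\min\{a,b\}\ge\delta/8$. Condition on $\omega$.

By Lemma 4, $\hat f(z)+\max_ig_i(z)\ge1$. So each iteration of step 2 is either *high*, with $Q\ge1+a$, or *low*, with $Q=1-b$. To an iteration that advances coordinate $i$ by $\ell$, assign the credit

$$\frac{\ell^2}8+\frac{\min\{u_i,\ell\}}{10}+\begin{cases}a\ell&\text{if it is high,}\\-2b\ell&\text{if it is low,}\end{cases}$$

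where $u=(y-z)_+$ at its start. Let $\Gamma$ be the total credit. Step 2 ends with $|z|\le1/2$, so $\Gamma<1/10$.

*The credit is earned.* Let $W=1-\hat f(z)$ and $\Phi=e^{|z|}W$. Initially $\Phi=1$, and we claim that $\Phi\le1-\Gamma$ at the end. This is clear if $W$ ever falls below $1/4$, so assume that it does not.

An iteration of step 2 leaves a gap of at most $W-\ell\lambda=W(1-\ell)-\ell(Q-1)$. We have $e^\ell(1-\ell)\le1-\ell^2/2$ and $e^{1/2}<2$. Hence $\Phi$ falls by at least the first and third terms of the credit.

Let $p=\sum_i\min\{y_i,z_i\}$ at the end of step 2. The second terms of the credits sum to $p/10$. During step 3 we have $|u|\le1-p$, so by Lemma 4 the largest slope is at least $W/(1-p)\ge W+p/4$. Each block then lowers $\Phi$ by at least $hp/4$. Step 3 has length at least $2/5$, which proves the claim.

*The expected credit is large.* We show that the conditional expected credit of an iteration is at least $\min\{a,b\}$ times its conditional expected length. This is immediate for a high iteration.

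In a low iteration, let $\ell_i$ be the length that results from choosing $i$, with $\ell_i=0$ if $i$ is not eligible. It suffices to prove

$$3b\sum_i\ell_i\le\frac18\sum_i\ell_i^2+\frac1{10}\sum_i\min\{u_i,\ell_i\}.\tag{4}$$

If $\lambda<0$, every $\ell_i$ equals $1/4$, and (4) holds because $b\le1/100$.

Otherwise, let $\ell_i'$ be the length obtained with the cap $1/4$ replaced by 1. All slopes at $z$ are below $\lambda+a+b$. Beyond length $\ell_i'$, the running minimum in Lemma 4 is below $\lambda$. Since $W=\lambda+b$, that lemma gives

$$\lambda+b\le\lambda+(a+b)\sum_i\min\{u_i,\ell_i'\}.$$

Restoring the cap loses at most a factor 4, so $\sum_i\min\{u_i,\ell_i\}\ge b/(8\delta)$. Now $3b\ell_i\le\ell_i^2/8+18b^2$, and $18kb^2\le b/(80\delta)$ by the choice of $\delta$. This proves (4).

Step 2 has length at least $1/4$, so $\mathbb E\Gamma\ge\delta/32$. The final gap therefore satisfies $\mathbb EW\le e^{-1+kh}(1-\delta/32)$. Let $h\to0$. □

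## 5. Lower Bounds

In this section $o(\cdot)$ refers to $n\to\infty$. Every hard instance has $f\le n$ and $\mathrm{OPT}_1\ge n-o(n)$. The instances are random, and averaging gives a fixed bad instance for each strategy and each $n$. All of them use the fact that a random subspace is invisible until it is nearly spanned.

**Lemma 5.** *Let $U\subseteq U'$ be finite vector spaces over $\mathbb F_2$. Let $V$ be uniform among the subspaces between them of dimension $\dim U+d$. Then the law of $d-t$ independent uniform vectors of $V$ is within $2^{-t}$, in total variation, of the law of $d-t$ independent uniform vectors of $U'$.*

*Proof.* Under either law, the vectors are dependent modulo $U$ with probability at most $\sum_{0\le j<d-t}2^{j-d}\le2^{-t}$. Both laws are invariant under the automorphisms of $U'$ that fix $U$ pointwise. These act transitively on the tuples that are independent modulo $U$. Given independence, the two laws are therefore equal. □

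### 5.1. Arbitrary Submodular Objectives

**Theorem 5.** *For submodular objectives and $\tau\le k$, no ratio above $1-(1-\tau/k)^k$ is achievable with high probability. For $\tau=1$, no ratio above $1-1/e+3/\sqrt k$ is achievable in expectation.*

*Proof.* Solutions are pairs $(i,v)$ with $v\in\mathbb F_2^n$. Let $r_i(S)$ be the rank of the vectors tagged $i$, and put

$$f(S)=n\Big(1-\prod_i(1-r_i(S)/n)\Big).$$

The increment from $(i,v)$ is 0 if $v$ is already spanned, and is $\prod_{l\ne i}(1-r_l/n)$ otherwise. So $f$ is submodular.

In the *base instance*, heuristic $i$ returns $(i,v)$, with $v$ uniform in its own random subspace of dimension $\lfloor\theta n\rfloor$. In *instance $i$*, that one subspace is replaced by $\mathbb F_2^n$, so $\mathrm{OPT}_1\ge n-o(n)$. Fix $\theta'<\theta$. By Lemma 5, executions on the two instances can be coupled to agree, with probability $1-o(1)$, as long as heuristic $i$ has at most $\theta'n$ runs.

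For the first claim we may assume $\tau<k$. Take $\theta'=\tau/k$. On the base instance, some heuristic $i$ gets at most $\theta'n$ runs with probability at least $1/k$. On instance $i$, the value is thus at most $n(1-(1-\theta)^k)$ with probability at least $1/k-o(1)$. Let $\theta\downarrow\tau/k$.

For the second claim take $\theta=1/\sqrt k$ and $\theta'=\theta/2$. On the base instance, some heuristic $i$ gets more than $\theta'n$ runs with probability at most $2/\sqrt k$. On that instance $r_l\le\theta n$ and $\sum_lr_l\le n$, so

$$\prod_l(1-r_l/n)\ge(1-\theta)^{1/\theta}\ge(1-\theta)/e.$$

The expected value on instance $i$ is therefore at most $n(1-1/e+3/\sqrt k)+o(n)$. □

### 5.2. Objectives of Negative Type

Here $f$ is simply the rank of a multiset of vectors in $\mathbb F_2^n$.

Take nonempty sets of heuristics $A_0\supseteq\dots\supseteq A_m$ and numbers $1=\gamma_0>\dots>\gamma_m>0$. Choose a uniformly random chain of subspaces

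$$\{0\}=V_0\subset V_1\subset\dots\subset V_m\subset V_{m+1}=\mathbb F_2^n,\qquad\dim V_j=\lfloor(1-\gamma_j)n\rfloor\quad(j\le m).$$

Consider a heuristic whose last set is $A_l$. It draws *type* $j$ with probability $\gamma_{j-1}-\gamma_j$ for $1\le j\le l$, and type $l+1$ with probability $\gamma_l$. A draw of type $j$ returns a uniform vector of $V_j$, and the type is not revealed. Heuristics outside $A_0$ return 0.

Call this instance $I_m$. For $j<m$, let $I_j$ be the instance built in the same way from $A_0,\dots,A_j$ and $\gamma_0,\dots,\gamma_j$. If $x$ is the allocation so far, put

$$X_j=\sum_{i\in A_j}x_i,\qquad w_j=\gamma_j(1-X_j).$$

Given a constant $\xi>0$, let $T_j$ be the first time at which $w_l\ge w_j-\xi$ for some $l$ with $j<l\le m$. Put $T_j=\infty$ if there is no such time.

**Lemma 6.** *Consider any strategy that makes at most $\tau n$ runs on $I_m$.*

*(a) $\mathrm{OPT}_1\ge n-o(n)$.*

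*(b) With probability $1-o(1)$, the final value is at most $n(1-\max_jw_j)+o(n)$.*

*(c) The executions on $I_m$ and $I_j$ can be coupled to agree up to time $T_j$, with probability $1-o(1)$.*

*Proof.* (a) Run a heuristic in $A_m$ for $n$ runs. With probability $1-o(1)$, it makes $\dim(V_j/V_{j-1})+o(n)$ draws of each type $j$, and these span all but $o(n)$ dimensions of $V_j/V_{j-1}$.

(b) A draw has type above $j$ with probability $\gamma_j$ if the heuristic is in $A_j$, and never otherwise. By Azuma's inequality, with probability $1-o(1)$ the number of such draws is $n\gamma_jX_j+o(n)$ at all times. The rank is at most this number plus $\dim V_j$.

(c) By the same count, up to time $T_j$ the number of draws with type in $(j,l]$, for $j<l\le m$, is

$$n\big(\gamma_j-\gamma_l-(w_j-w_l)\big)+o(n)\le\dim V_l-\dim V_j-\xi n/2.$$

For $j<l\le m+1$, let hybrid $l$ be the instance in which all draws with type in $(j,l]$ come from $V_l$. Hybrid $j+1$ is $I_m$, and hybrid $m+1$ is $I_j$. The count above holds in every hybrid. Hybrids $l$ and $l+1$ differ only in whether those draws come from $V_l$ or from $V_{l+1}$. Given the other subspaces in use, $V_l$ is uniform between $V_j$ and $V_{l+1}$. So Lemma 5 couples consecutive hybrids up to time $T_j$. □

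**Theorem 6.** *For objectives of negative type and $\tau<H_k$, no ratio above*

$$1-\exp\Big(-\frac{\tau H_k}{H_k-\tau}\Big)$$

*is achievable with high probability.*

*Proof.* Choose $b\in(\tau/H_k,1)$ and $z>z':=b/(1-b)$. Let $m=k-1$ and $\gamma_{j+1}=\gamma_j/(1+z/(k-j))$.

Any execution determines a chain of sets as follows. Start with the set $A_0$ of all heuristics. For $j=0,\dots,k-1$, stage $j$ ends as soon as some $i\in A_j$ has

$$x_i\ge z'(1-X_j)/(k-j).$$

The least such $i$ is removed to form $A_{j+1}$. If the strategy stops first, the remaining heuristics are removed in index order.

By induction, throughout stage $j$, including its end,

$$x_i\le z'(1-X_j)/(k-j)+O(1/n)\quad\text{for all }i\in A_j.\tag{5}$$

Summing (5) gives $X_j\le b+O(1/n)$. A heuristic that ends stage $j$ therefore has $x_i\ge b/(k-j)-O(1/n)$. Since $bH_k>\tau$, the strategy stops before it has ended all $k$ stages. In particular, at the end $X_{k-1}\le b+O(1/n)$.

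We now choose fixed sets such that, on $I_j$, the execution produces exactly $A_0,\dots,A_j$ with probability at least $(k-j)!/k!-o(1)$. This is trivial for $j=0$. Given the claim for $j$, choose the heuristic $i$ that is most likely to be removed next on this event, and let $A_{j+1}=A_j\setminus\{i\}$. On the event, (5) gives

$$w_j-w_{j+1}=\gamma_{j+1}\Big(\frac{z(1-X_j)}{k-j}-x_i\Big)\ge\frac{\gamma_m(z-z')(1-b)}k-O(1/n)$$

at all times up to the end of stage $j$. For small $\xi$, Lemma 6(c) shows that the executions on $I_j$ and $I_{j+1}$ agree that long, except with probability $o(1)$. This completes the induction.

On $I_{k-1}$, with probability at least $1/k!-o(1)$, we thus end with

$$w_{k-1}\ge\gamma_{k-1}(1-b)-o(1)\ge\prod_{j=1}^k(1+z/j)^{-1}-o(1)\ge e^{-zH_k}-o(1).$$

Apply Lemma 6(a) and (b), and let $z\downarrow\tau/(H_k-\tau)$. □

The failure probabilities in Theorems 5 and 6 stay bounded away from zero as $n$ grows, and $f\le n$. So ratio 1 is also impossible in expectation for $\tau<k$ and $\tau<H_k$, respectively.

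**Corollary 1.** *Equation (1) holds. For objectives of negative type and $\tau=1$, the best high-probability ratio is $1-1/e+(1+o(1))/(e\ln k)$ as $k\to\infty$.*

*Proof.* Write $\ell=\ln(1/\varepsilon)$. Theorems 1 and 6 give

$$\Big(\frac1\ell+\frac1{H_k}\Big)^{-1}\le\tau_k(\varepsilon)\le(1-\alpha)^{-2}\Big(\frac1\ell+\frac1{\ln(k/\alpha^2)}\Big)^{-1}.$$

The case $\varepsilon=0$ follows by letting $T\uparrow L$. Taking $\alpha=1/\ln^2k$ proves (1). With this $\alpha$ and $\tau=1$, the exponents in both theorems are $-1-1/\ln k+O(\ln\ln k/\ln^2k)$. □

Theorem 6 exhibits only a rare failure. Bounding the expected ratio takes a different argument.

**Theorem 7.** *For objectives of negative type and $\tau=1$, every ratio achievable in expectation is at most $1-1/e+O(1/\ln k)$.*

*Proof.* We may assume that $k$ is large. Let $m=\lfloor\log_2k\rfloor$, $\zeta=4/m$ and $\gamma_j=e^{-\zeta j}$. Let $|A_0|=2^m$, and let $A_{j+1}$ be a uniformly random half of $A_j$. Let $Y_j$ be the smaller of $1/2$ and the value of $X_j$ at time $T_j$, or at the end if $T_j=\infty$. Put $Z=\sum_{j\le m/2}Y_j^2$.

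*$Z$ is small.* Fix $j\le m/2$ and an integer $r\ge1$ with $y:=2\zeta r\le1/2$. Then $j+r\le m$. Given $A_0,\dots,A_j$, the execution on $I_j$ is independent of the later sets.

Consider the first time, if any, at which $X_j\ge y$ in that execution. There $X_{j+r}$ has conditional mean at most $2^{-r}(y+1/n)$. Except with probability $2^{1-r}+o(1)$, we have $X_{j+r}\le y/2$, and then

$$w_{j+r}\ge\gamma_j(1-y/2)^2\ge\gamma_j(1-y)\ge w_j.$$

In that case time $T_j$ has already arrived. By Lemma 6(c),

$$\mathbb P[Y_j>2\zeta r+1/n]\le2^{1-r}+o(1).$$

Hence $\mathbb EY_j^2=O(\zeta^2)+o(1)$, and $\mathbb EZ=O(1/m)+o(1)$.

*A small $Z$ forces a large gap.* For $l>j$, the difference $w_l-w_j$ is nondecreasing in time. Keep a pointer $J$, initially 0. Whenever time $T_J$ has arrived, move the pointer to some $l>J$ with $w_l\ge w_J-\xi$, repeating if necessary. There are at most $m$ moves.

Suppose $Z<1/4$. While $J=j\le m/2$, we have $X_j\le Y_j<1/2$. During this period $\ln(1/w_j)$ grows by

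$$\int\frac{dX_j}{1-X_j}\le\int(1+2X_j)\,dX_j,$$

which is at most $Y_j^2$ plus the fraction of the budget spent in the period. So $w_J\ge e^{-1-Z}-m\xi$ up to and including any first move beyond $m/2$. For small $\xi$ this exceeds $e^{-2}$, whereas $w_j\le\gamma_j<e^{-2}$ for $j>m/2$. No such move occurs, and the bound holds at the end.

By Lemma 6(b), with probability $1-o(1)$ the value is at most

$$n\big(1-(1-4Z)/e+m\xi\big)+o(n).$$

This bound is trivially true when $Z\ge1/4$. Take expectations and let $\xi\to0$. □

## Future Work

Three questions remain open.

**Exact constants.** For negative type we do not determine the best ratio for each fixed $k$. For the two ratios in expectation we determine the order of the gain over $1-1/e$, but not its constant. In particular, (1) is proved for high-probability guarantees, and randomization may improve it in expectation.

**Small optima.** We have not tried to minimize how large OPT must be, and we have not tested the procedures experimentally. It would be valuable to attain the same ratios with an additive loss near $\sqrt{k\cdot\mathrm{OPT}}$, as Streeter and Smith do for threshold counts.

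**Unequal run lengths.** Every run costs the same in our model. If running times are random and runs may be cut off, a strategy must also choose the cutoffs. We do not know whether (1) extends to that setting.
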